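# The Accuracy of the Complexity Approximation Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

The Complexity Approximation Principle selects a prediction strategy by minimizing its loss plus a multiple of its description length, because this sum bounds predictive complexity from above. The paper determines how accurate the best such bound is. For the square loss, its largest value on sequences of length $T$ and predictive complexity below $L$ is of order $\sqrt{LT}$, so the error can be linear in $T$. On exchangeable data from any source, computable or not, the expected error is $O(\sqrt{T\ln T})$, and for some i.i.d. sources it is of order at least $\sqrt T$. Among games with finitely many outcomes, the error is $O(\ln T)$ for logarithmic games and linear in the worst case for all others. Thus the coding theorem characterizes the logarithmic loss.

## 1 INTRODUCTION

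Papers [VW98] and [VG99] develop a theory of complexity for on-line prediction. The former defines the predictive complexity $\mathcal{KP}(S)$ of a data sequence $S$, which plays the role of the least loss with which $S$ can be predicted. The latter observes that, for the square loss and outcomes in $[-1,1]$, every prediction strategy $\mathfrak A$ satisfies

$$\mathcal{KP}(S)\le \mathrm{Loss}_{\mathfrak A}(S)+(2\ln 2)\,\mathrm K(\mathfrak A)+O(1), \tag{1}$$

where $\mathrm K$ is prefix complexity. It proposes the Complexity Approximation Principle (CAP): prefer the strategy that certifies the smallest complexity. Paper [GKV04] applies this to kernel methods. It bounds the loss of an on-line kernel algorithm, substitutes the bound into (1), and selects the kernel that minimizes the result.

The principle uses the best bound as a substitute for the complexity, but (1) goes in one direction only. Let $\mathrm{CAP}(S)$ be the minimum of the two-part sum in (1) over all strategies, including partially defined ones. This is the best that any algorithm or family of kernels can achieve through (1). For the logarithmic loss the corresponding minimum equals the complexity up to a logarithmic term. This is a form of the coding theorem (see [LV97, CSVV08]), and it underlies the ideal Minimum Description Length principle. We find out what happens for other losses.

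Sect. 3 deals with the square loss on arbitrary sequences. The worst value of $\mathrm{CAP}(S)$ is, up to constant factors, the geometric mean of the complexity and the length of $S$. There is even an infinite sequence of bounded complexity on which $\mathrm{CAP}$ grows at least as fast as $\sqrt T/\ln T$. For binary outcomes we find the exact asymptotics in Subsect. 3.3.

Model selection is usually applied to a batch of examples whose order carries no information. Sect. 4 shows that the principle is then justified: the error per example tends to zero uniformly over all exchangeable sources. We determine the rate up to a factor of $\sqrt{\ln T}$.

In Sect. 5 we consider all games with finitely many outcomes and all computable coefficients in front of $\mathrm K(\mathfrak A)$. The worst-case error is either logarithmic or linear, and it is logarithmic only when CAP reduces to Minimum Description Length. Related work is discussed in Subsect. 5.3.

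## 2 PRELIMINARIES

### 2.1 Protocol

Signals are binary strings, which may encode, e.g., rational vectors. Until Sect. 5, outcomes are rational numbers from $[-1,1]$.

**Protocol 1.**
```
FOR t = 1, 2, ...
    the signal x_t is announced;
    the strategy predicts γ_t;
    the outcome y_t is announced;
    the strategy loses (y_t - γ_t)^2;
END FOR
```

For $S=((x_1,y_1),\ldots,(x_T,y_T))$ we write $|S|=T$. The prefix of length $t$ is $S_t$, the empty sequence is $\Lambda$, and $S(x,y)$ is $S$ extended by one example. A sequence is *without signals* if all its signals are empty; then we write $Sy$.

A *strategy* is a partial computable function mapping $(S_{t-1},x_t)$ to a rational prediction. Its loss on $S$ is the sum of its losses, or $+\infty$ if it is undefined on some trial. Let $\mathfrak A_1,\mathfrak A_2,\ldots$ be a standard enumeration of strategies. Computable real predictions would give nothing more, since clipping and rounding them to within $2^{-t-2}$ adds at most 1 to the total loss.

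### 2.2 Predictive complexity

A *superprediction* is a function $s$ from outcomes to $[0,\infty]$ such that, for some $\gamma\in\mathbb R$, we have $s(y)\ge(y-\gamma)^2$ for all $y$. A *superloss process* is a function $P$ from sequences to $[0,\infty]$ with three properties:

- $P(\Lambda)=0$;
- for all $S$ and $x$ there is a superprediction $s$ with $P(S(x,y))\ge P(S)+s(y)$ for all $y$;
- $P$ is semicomputable from above.

**Proposition 1 ([VW98, Vov01b]).** *There is a superloss process $\mathcal{KP}$ such that $\mathcal{KP}\le P+O(1)$ for every superloss process $P$.*

We fix such a process. Clearly, $\mathcal{KP}(S)\le|S|+O(1)$. The next lemma is immediate from the definitions.

**Lemma 1.** *Suppose that a rule assigns a superprediction $s_{S,x}$ to every $S$ and $x$, and that $s_{S,x}(y)$ is semicomputable from above. Then $\mathcal{KP}(S)\le\sum_t s_{S_{t-1},x_t}(y_t)+O(1)$, with a constant depending only on the rule.*

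### 2.3 Two-part bounds

Put

$$\mathrm{CAP}(S)=\min_i\bigl(\mathrm{Loss}_{\mathfrak A_i}(S)+(2\ln2)\,\mathrm K(i)\bigr).$$

The *weight* of $\mathfrak A_i$ is $w_i(S)=2^{-\mathrm K(i)}e^{-\mathrm{Loss}_{\mathfrak A_i}(S)/2}$, and $W(S)=\sum_iw_i(S)$. These functions are semicomputable from below and do not increase when $S$ is extended. Also, $W(\Lambda)\le1$.

**Proposition 2 (cf. [VG99]).** $\ \mathcal{KP}(S)-O(1)\le-2\ln W(S)\le\mathrm{CAP}(S)$.

Indeed, the square loss is mixable with the learning rate $1/2$ (see [Vov01a]): for any weights $w_i\ge0$ with finite sum and any predictions $\gamma_i$ there is $\gamma$ such that

$$\sum_iw_ie^{-(y-\gamma_i)^2/2}\le e^{-(y-\gamma)^2/2}\sum_iw_i\quad\text{for all }y\in[-1,1].$$

Hence $-2\ln W$, with its value at $\Lambda$ lowered to 0, is a superloss process.

Our lower bounds on $\mathrm{CAP}$ are obtained by bounding $W$. They therefore also apply to the bound that the Aggregating Algorithm gives when it merges all strategies.

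We will need a variant of the on-line coding theorem of [CSVV08]. A proof is given in Appendix A.

**Lemma 2.** *Let the outcomes be restricted to a finite set partitioned into cells $J$. Let $M\ge0$ be semicomputable from below by a program $\pi$, let $M(\Lambda)\le1$, and let*

$$\sum_J\max_{y\in J}M(R(x,y))\le M(R)$$

*for all sequences $R$ and signals $x$. If $M(S)>2^{-k}$ for a positive integer $k$, then some program of complexity at most $k+\mathrm K(\pi)+O(\ln(k+1))$ computes the cell of $y_t$ from $(S_{t-1},x_t)$ on every trial of $S$.*

## 3 ARBITRARY SEQUENCES

### 3.1 Waiting and committing

A semicomputable process may keep revising its prediction, whereas a strategy must eventually commit to one. The first lemma shows that the revisions are controlled by a monotone quantity.

**Lemma 3.** *There are computable rational-valued functions $\gamma_k(S,x)\in[-1,1]$ and $G_k(S,x)$ converging, as $k\to\infty$, to limits $\gamma^*(S,x)$ and $G(S,x)$. The sequence $G_k$ is nonincreasing and, for all $k$ and $y$,*

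$$(\gamma_k-\gamma^*)^2\le G_k-G,\tag{2}$$

$$\mathcal{KP}(S)\le G\le\mathcal{KP}(S(x,y))-(y-\gamma^*)^2.\tag{3}$$

*Proof.* Let $P_k$ be computable rational approximations decreasing to $\mathcal{KP}$, and let $z_1,z_2,\ldots$ enumerate the outcomes. Put

$$F_k(\gamma)=\max_{i\le k}\bigl((z_i-\gamma)^2-P_k(S(x,z_i))\bigr).$$

This is $\gamma^2$ plus a maximum of affine functions with rational coefficients. Its minimizer $\gamma_k$ is therefore rational and computable, and it lies in $[-1,1]$. Let $G_k=-F_k(\gamma_k)$. For $k\le l$ we have $F_k\le F_l$, and strong convexity gives

$$-G_l\ge F_k(\gamma_l)\ge-G_k+(\gamma_l-\gamma_k)^2.$$

Since $\mathcal{KP}$ is a superloss process, some $\gamma$ satisfies $F_k(\gamma)\le-\mathcal{KP}(S)$, so $G_k\ge\mathcal{KP}(S)$. Both sequences thus converge, and we get (2) and the first inequality in (3). The second is the limit of $(y-\gamma_k)^2-P_k(S(x,y))\le-G_k$, which holds for large $k$. □

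Summing (3) along a sequence gives

$$\sum_t\bigl(y_t-\gamma^*(S_{t-1},x_t)\bigr)^2\le\mathcal{KP}(S).\tag{4}$$

The second lemma shows that commitments can be detected and exploited.

**Lemma 4.** *There is an algorithm TRAP that receives $S$, $x$, and rational numbers $\varepsilon\in(0,1]$, $\delta>0$, $h$, and either outputs one of $\pm\varepsilon$ or runs forever. If $W(S)\le e^{-h/2}$, then*

*(i) if TRAP outputs $y$, we have $W(S(x,y))\le e^{-(h+2\delta)/2}$;*

*(ii) if TRAP runs forever, we have $W(S(x,y))\le6\delta\varepsilon^{-2}e^{-h/2}$ for every $y$.*

*Proof.* Let $I$ be the enumerable set of $i$ such that $\mathfrak A_i(S,x)$ is defined, and let $m=\sum_{i\in I}w_i(S)\le W(S)$. The difference

$$D(y)=m-W(S(x,y))=\sum_{i\in I}w_i(S)\Bigl(1-e^{-(y-\mathfrak A_i(S,x))^2/2}\Bigr)$$

is a sum of nonnegative terms and is thus semicomputable from below. TRAP searches for $y\in\{\pm\varepsilon\}$ with $D(y)>\delta e^{-h/2}$ and outputs the first one it finds. Then $W(S(x,y))\le(1-\delta)e^{-h/2}$, which gives (i).

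Every prediction is at distance at least $\varepsilon$ from one of $\pm\varepsilon$, and $1-e^{-\varepsilon^2/2}\ge\varepsilon^2/3$. If the search fails, then $m\varepsilon^2/3\le D(\varepsilon)+D(-\varepsilon)\le2\delta e^{-h/2}$. Since $W(S(x,y))\le m$, we get (ii). □

### 3.2 Upper and lower bounds

**Theorem 1.** *There are positive constants $c$, $C$, and $L_0$ such that for all integers $L_0\le L\le T$*

$$c\sqrt{LT}\le\sup\{\mathrm{CAP}(S):|S|=T,\ \mathcal{KP}(S)<L\}\le C\sqrt{LT}.$$

*There is also an infinite sequence with $\mathcal{KP}(S_T)=O(1)$ and $\mathrm{CAP}(S_T)\ge c\sqrt T/\ln T$ for all $T\ge2$. Both lower bounds hold without signals.*

Taking $L$ to be a small multiple of $T$ shows that $\mathrm{CAP}-\mathcal{KP}$ can be linear in $T$.

*Proof.* We start with the upper bound. Let $g_t=G(S_{t-1},x_t)$. By (3), $0\le g_1\le\cdots\le g_T<L$. We describe this monotone sequence approximately by a staircase, in the standard way.

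Let $n=\lceil\sqrt{LT}\rceil\le T$ and split the trials into at most $n$ consecutive blocks of length at most $2T/n$. For each block, let $a$ be the least integer such that $aL/n$ exceeds all $g_t$ in it, and put $\theta_t=aL/n$ on the block. The integers $a$ are nondecreasing and lie between 1 and $n$, so $2n$ bits describe them. The oscillations of $g_t$ within the blocks sum to at most $L$, and hence

$$\sum_t(\theta_t-g_t)\le\frac{TL}n+\frac{2T}n\,L=\frac{3TL}n.$$

On trial $t$ our strategy searches for $k$ with $G_k(S_{t-1},x_t)<\theta_t$ and predicts $\gamma_k(S_{t-1},x_t)$. On $S$ the search always succeeds. By (2), (4), and $(u+v)^2\le2u^2+2v^2$, the loss is at most $2L+6TL/n$. The complexity of the strategy is at most $2n+O(\ln T)$. This proves the upper bound.

For the lower bounds, let $\varepsilon(h)\in[0,1]$ be a computable nonincreasing rational-valued function of rational $h\ge0$. The following non-effective protocol defines a sequence without signals.

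**Protocol 2.**
```
h := 0;
FOR t = 1, 2, ...
    ε := ε(h);
    IF ε = 0 THEN y_t := 0;
    ELSE IF TRAP on S_{t-1} with ε, δ = ε²/10, h outputs y
        THEN y_t := y;  h := h + ε²/5;
    ELSE y_t := 0;  h := h + 1;
END FOR
```

Lemma 4 and the inequality $0.6<e^{-1/2}$ show by induction that $W(S_t)\le e^{-h_t/2}$, where $h_t$ is the value of $h$ after trial $t$. Thus $\mathrm{CAP}(S_t)\ge h_t$.

The branch taken is determined by $h$ and by whether $y_t=0$. So $h$ is a computable function of the past outcomes, and the same updates define it on all sequences. Consider the following rule. If $\varepsilon=0$, it uses $s(y)=y^2$. Otherwise it sets $s(0)=\varepsilon^2$, sets $s(y)=0$ at the output $y$ of TRAP if there is one, and sets $s=\infty$ elsewhere.

This $s$ is semicomputable from above. It dominates the loss of predicting the output of TRAP, or of predicting 0 if there is no output. On our sequence the rule pays only in the last branch of the protocol, and on the $(i+1)$st visit to that branch we have $h\ge i$. By Lemma 1,

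$$\mathcal{KP}(S_t)\le\sum_{i\ge0}\varepsilon(i)^2+O(1).\tag{5}$$

To get the infinite sequence, take $\varepsilon(h)=2^{-k}/(k+1)$ for $4^k\le h+1<4^{k+1}$. The sum in (5) is $\sum_k3/(k+1)^2<5$. We have $1/5\le h_T\le T$ and $h_T\ge T\varepsilon(h_T)^2/5$. Consequently,

$$h_T(h_T+1)\ge\frac{T}{5\,(1+\log_4(T+1))^2},$$

and $h_T\ge c\sqrt T/\ln T$.

For given $L$ and $T$, let $H=\lfloor\sqrt{LT}\rfloor$ and let $\varepsilon_0$ be the power of 2 with $\frac18\sqrt{L/T}<\varepsilon_0^2\le\frac12\sqrt{L/T}$. Take $\varepsilon(h)=\varepsilon_0$ for $h<H$ and $\varepsilon(h)=0$ otherwise. Let the first outcome be $1/j$, where the positive integer $j$ encodes $(L,T)$, and run Protocol 2 on the remaining trials.

A single rule now serves all $L$ and $T$. It uses $s\equiv1$ on the first trial and then reads the parameters from $y_1$; if $y_1$ is not a code, it keeps $s\equiv1$. Hence $\mathcal{KP}(S_T)\le H\varepsilon_0^2+O(1)\le L/2+O(1)$, which is less than $L$ for $L\ge L_0$. Finally,

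$$h_T\ge\min\bigl(H,\,(T-1)\varepsilon_0^2/5\bigr)\ge c\sqrt{LT}.\qquad\square$$

### 3.3 Binary outcomes

When the outcomes are $\pm1$, a strategy can memorize them and suffer no loss. On the worst sequences of small complexity, nothing is asymptotically better than this.

**Theorem 2.** *Let $L$ and $T$ be integers with $L\to\infty$ and $T/L\to\infty$. The supremum of $\mathrm{CAP}(S)$ over sequences of length $T$ with outcomes $\pm1$ and $\mathcal{KP}(S)<L$ is*

$$\left(\tfrac12+o(1)\right)L\ln\frac TL.$$

*The upper bound is achieved by strategies with zero loss.*

*Proof.* Let $\beta$ be the least positive integer with $(2\sqrt\beta-1)^2\ge\ln(T/L)$, so that $\beta\sim\frac14\ln(T/L)$. For every $\gamma$,

$$e^{-\beta(1-\gamma)^2}+e^{-\beta(1+\gamma)^2}\le1+L/T.$$

It suffices to check this for $\gamma\in[0,1]$. If $1-\gamma\ge\beta^{-1/2}$, both terms are at most $1/e$. Otherwise the second term is at most $L/T$.

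So Lemma 2 applies to $M(R)=e^{-\beta\mathcal{KP}(R)}(1+L/T)^{-|R|}$ with one-point cells. Since $M(S)>e^{-(\beta+1)L}$, it gives a strategy with zero loss and shows that $\mathrm{CAP}(S)\le2(\beta+1)L+O(\ln T)$. The last term is $o(L\ln(T/L))$.

For the lower bound, put

$$k=\left\lfloor\ln\frac{T}{6L\ln(T/L)}\right\rfloor\sim\ln\frac TL$$

and choose a rational $\delta\in[e^{-k}/12,e^{-k}/6]$. Start from $h=0$. On each trial let the signal encode $(\delta,h)$, and consider TRAP with these parameters and $\varepsilon=1$. If it outputs $y$, let the outcome be $y$ and add $2\delta$ to $h$. Otherwise let the outcome be 1 and add $2k$ to $h$. After $j$ trials of the second kind, use empty signals and outcomes 1. By Lemma 4,

$$\mathrm{CAP}(S_T)\ge\min(2kj,\,2\delta T)\ge\min\bigl(2kj,\,L\ln(T/L)\bigr).$$

Consider the rule that predicts 1 unless the signal encodes parameters. If it does, the rule sets $s(\pm1)=4$ and $s=\infty$ elsewhere, and lowers $s$ to 0 at the output of TRAP. Lemma 1 gives $\mathcal{KP}(S_T)\le4j+O(1)$, so we may take $j=L/4-O(1)$. □

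## 4 EXCHANGEABLE SEQUENCES

A random sequence of examples is *exchangeable* if its distribution is invariant under permutations. This covers i.i.d. samples and any fixed data set presented in random order. We do not assume that the distribution is computable.

**Theorem 3.** *There are positive constants $c$ and $C$ such that the following holds for every $T\ge2$. Every exchangeable sequence $S$ of length $T$ satisfies*

$$\mathbf E\bigl(\mathrm{CAP}(S)-\mathcal{KP}(S)\bigr)\le C\sqrt{T\ln T}.$$

*For some finitely supported distribution on examples, an i.i.d. sample $S$ of length $T$ satisfies*

$$\mathbf E\bigl(\mathrm{CAP}(S)-\mathcal{KP}(S)\bigr)\ge c\sqrt T-C.$$

The difference is bounded from below by Proposition 2, so the upper bound extends to its absolute value.

*Proof.* The lower bound is proved in Appendix B. For the upper bound we use a few past signals to learn how long to wait in Lemma 3.

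Let $r=\lceil\sqrt{T\ln T}\rceil$ and, for $0\le n<T$,

$$\rho_n=\mathbf E\bigl(y_{n+1}-\gamma^*(S_n,x_{n+1})\bigr)^2.$$

By (4), $\sum_n\rho_n\le\mathbf E\,\mathcal{KP}(S)$. Hence there is $a\in\{0,\ldots,r-1\}$ such that

$$r\sum_{n\equiv a\ (\mathrm{mod}\ r)}\rho_n\le\mathbf E\,\mathcal{KP}(S).\tag{6}$$

For every $n\equiv a\pmod r$ with $n+r<T$, put

$$N_n=\Bigl\lfloor T^2\sum_{i=1}^rG(S_n,x_{n+i})\Bigr\rfloor+1.$$

There are at most $T/r$ of these integers, and by (3) they are polynomially bounded in $T$. We write them, together with $T$ and $a$, into the program of a strategy. The strategy depends on $S$, as the minimum defining $\mathrm{CAP}(S)$ allows, and its complexity is $O((T/r)\ln T)$.

On the first $a+r$ trials the strategy predicts 0. On a trial $t$ with $n+r<t\le n+2r$, it finds the least $k$ such that

$$\sum_{i=1}^rG_k(S_n,x_{n+i})<N_n/T^2$$

and predicts $\gamma_k(S_n,x_t)$. Such $k$ exists on $S$.

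Let $k(x)$ be the least $l$ with $G_l(S_n,x)-G(S_n,x)<T^{-2}$. All these differences are nonnegative, so the chosen $k$ is at least $\max_{i\le r}k(x_{n+i})$. Given $S_n$, the numbers $k(x_{n+1}),\ldots,k(x_{n+r}),k(x_t)$ are exchangeable. The last one strictly exceeds all the others with probability at most $1/(r+1)$.

Outside this event, (2) shows that our prediction is within $1/T$ of $\gamma^*(S_n,x_t)$. By exchangeability, the expected loss of $\gamma^*(S_n,x_t)$ is $\rho_n$. Our expected loss on trial $t$ is therefore at most $\rho_n+4/T+4/r$. By (6),

$$\mathbf E\,\mathrm{CAP}(S)\le\mathbf E\,\mathcal{KP}(S)+2r+4+\frac{4T}r+O\Bigl(\frac Tr\ln T\Bigr).\qquad\square$$

We do not know whether the factor $\sqrt{\ln T}$ can be removed.

## 5 OTHER LOSS FUNCTIONS

### 5.1 Games

A *game* consists of a finite outcome set $\Omega$, a compact metric space $\Gamma$ of predictions, and a continuous loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$. We assume that some prediction has finite loss on all outcomes. Strategies output elements of a fixed dense sequence in $\Gamma$ on which $e^{-\lambda}$ is uniformly computable.

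Superpredictions and superloss processes are defined as before, with $\lambda$ in place of the square loss. We assume that predictive complexity exists, as it does for computable mixable games [VW98]. Lemma 1 remains true, and $\mathcal{KP}(S)=O(|S|)$.

Fix a computable $\eta>0$ and put

$$\mathrm{CAP}_\eta(S)=\min_i\Bigl(\mathrm{Loss}_{\mathfrak A_i}(S)+\frac{\ln2}{\eta}\,\mathrm K(i)\Bigr).$$

The weights are now $w_i(S)=2^{-\mathrm K(i)}e^{-\eta\,\mathrm{Loss}_{\mathfrak A_i}(S)}$, so that $\mathrm{CAP}_\eta\ge-\eta^{-1}\ln W$.

Let $E\subseteq[0,1]^\Omega$ be the set of vectors $e^{-\eta s}$, where $s$ is a superprediction. It is compact and closed downwards. The game is *$\eta$-mixable* if $E$ is convex. In that case $\mathcal{KP}\le\mathrm{CAP}_\eta+O(1)$, as in Proposition 2.

**Definition 1.** A game is *$\eta$-logarithmic* if there are a partition of $\Omega$ into cells $J$ and numbers $u_y>0$ such that $E$ equals

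$$B=\Bigl\{b\ge0:\ \sum_J\max_{y\in J}\frac{b_y}{u_y}\le1\Bigr\}.\tag{7}$$

Such a game has the same superpredictions as the game in which one predicts a distribution $p$ on the cells and loses $-\eta^{-1}\ln(p_{J(y)}u_y)$, where $J(y)$ is the cell of $y$. This is the logarithmic loss up to scaling, a term independent of the prediction, and merging of outcomes.

### 5.2 The coding theorem

**Theorem 4.** *If a game is $\eta$-logarithmic, then $|\mathrm{CAP}_\eta(S)-\mathcal{KP}(S)|=O(\ln T)$ for all sequences of length $T\ge2$. Otherwise there are $c>0$ and an infinite sequence without signals such that*

$$|\mathrm{CAP}_\eta(S_T)-\mathcal{KP}(S_T)|\ge cT$$

*for all large $T$.*

For an $\eta$-mixable game the large difference is necessarily positive.

*Proof.* Call $u\in E$ a *corner* if, for some strictly positive vector $q$, it is the unique maximizer of $\langle q,\cdot\rangle$ on $E$. The convex function $q\mapsto\max_{b\in E}\langle q,b\rangle$ is differentiable almost everywhere, so the maximizer is unique for almost all $q$. Corners are nonzero.

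**Case 1: two distinct corners $u^1,u^2$ are positive at the same outcome $o$.** Let $q^1,q^2$ be the corresponding vectors, scaled so that $\langle q^j,u^j\rangle=1$. By uniqueness and compactness there is $\kappa\in(0,1)$ such that

$$\langle q^j,b\rangle\le1,\qquad\langle q^1+q^2,b\rangle\le2-2\kappa\qquad\text{for all }b\in E.\tag{8}$$

Let $\mu=\max_{b\in E}b_o$. By (8) we may number the corners so that $q^1_o\mu\le1-\kappa$.

We build the sequence from blocks of length $n$. For $z\in\Omega^n$ and $j=1,2$, put

$$Q^j(z)=q^j_{z_1}q^1_{z_2}\cdots q^1_{z_n},\qquad U^j(z)=u^j_{z_1}u^1_{z_2}\cdots u^1_{z_n}.$$

Then $\sum_zQ^j(z)U^j(z)=1$. Let $z^0=(o,\ldots,o)$ and $U^0=\min_jU^j(z^0)$. We have

$$Q^j(z^0)U^j(z^0)\le(1-\kappa)^{n-1}(u^1_o/\mu)^{n-1},$$

whereas $\kappa U^0/\mu^n$ is a fixed positive multiple of $(u^1_o/\mu)^{n-1}$. So we can fix $n$ and a rational $\delta$ with $\max_jQ^j(z^0)U^j(z^0)<\delta<\kappa U^0/\mu^n$. For a small rational $a>0$,

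$$1-\delta<e^{-\eta a}\sum_{z\ne z^0}Q^j(z)U^j(z)\quad(j=1,2),\qquad\frac{\delta\mu^n}{\kappa}<e^{-\eta a}U^0.\tag{9}$$

Inequalities (8) and (9) survive a small decrease of the vectors $q^j$ and $u^j$. We may therefore assume that the $q^j$ are positive and rational and that $u^j=e^{-\eta s^j}$, where the superpredictions $s^j$ have rational or infinite values.

Suppose that we have built $S$ and a rational $h$ with $W(S)\le e^{-\eta h}$; initially $S=\Lambda$ and $h=0$. Let $m$ be the total weight of the strategies that make a prediction after $S$, and let

$$D^j=m-\sum_yq^j_yW(Sy).$$

By (8), each of these strategies contributes a nonnegative amount to $D^j$, so $D^j$ is semicomputable from below. Also, $D^1+D^2\ge2\kappa m$. Search for $j$ with $D^j>\delta e^{-\eta h}$.

If the search returns $j$, then repeated use of (8) gives

$$\sum_zQ^j(z)W(Sz)\le\sum_yq^j_yW(Sy)\le(1-\delta)e^{-\eta h}.$$

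By (9), some $z\ne z^0$ satisfies $W(Sz)<e^{-\eta(h+a)}U^j(z)$. Append $z$ and increase $h$ by $a-\eta^{-1}\ln U^j(z)$.

If the search never ends, then $m\le\delta e^{-\eta h}/\kappa$. By (9), $W(Sz^0)\le\mu^nm<e^{-\eta(h+a)}U^0$. Append $z^0$ and increase $h$ by $a-\eta^{-1}\ln U^0$.

In both cases $h$ stays rational and the inequality $W(S)\le e^{-\eta h}$ is preserved. Moreover, $h$ is a partial computable function of the completed blocks. For the block $z^0$ we apply the second update at once; for any other block we wait for the search to end and apply the first.

Consider the following rule. On the first trial of a block it uses $\max(s^1,s^2)$, and lowers this to $s^j$ if $h$ gets computed and the search returns $j$. On the other trials it uses $s^1$. After $l$ blocks of our sequence the rule has paid exactly $h-al$. By Lemma 1,

$$\mathrm{CAP}_\eta(S_{ln})\ge h\ge\mathcal{KP}(S_{ln})+al-O(1).$$

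The payments per block on our sequence are bounded and $\mathrm{CAP}_\eta$ does not decrease along it. So the gap is linear for all large $T$.

**Case 2: distinct corners have disjoint supports.** There are then finitely many corners. By continuity, the maximum of $\langle q,\cdot\rangle$ on $E$ is attained at a corner for every $q\ge0$. Taking coordinate vectors as $q$, we see that the supports form a partition of $\Omega$.

Let $u$ be the sum of the corners and define $B$ by (7). If $q$ equals $1/u_y$ at one point $y$ of each cell and vanishes elsewhere, the maximum is 1. Hence $E\subseteq B$.

Given $T$, choose rationals $v_y\in[u_y,e^{1/T}u_y]$ described by $O(\ln T)$ bits. For each cell $J$ we can find by search a prediction $\gamma_J$ in the dense sequence with $e^{-\eta\lambda(y,\gamma_J)}>e^{-2/T}v_y$ for all $y\in J$. Suppose that $M$ satisfies the conditions of Lemma 2, has a program of complexity $O(\ln T)$, and $-\ln M(S)=O(T)$. Predicting $\gamma_J$ for the cell computed in that lemma gives

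$$\mathrm{CAP}_\eta(S)\le-\frac1\eta\ln\Bigl(M(S)\prod_tv_{y_t}\Bigr)+O(\ln T).\tag{10}$$

If $E=B$, the function $M(R)=e^{-\eta\mathcal{KP}(R)}/\prod_{t\le|R|}v_{y_t}$ satisfies these conditions, and (10) reads $\mathrm{CAP}_\eta(S)\le\mathcal{KP}(S)+O(\ln T)$. The reverse inequality holds because $B$ is convex. This covers all $\eta$-logarithmic games, since the corners of (7) are the restrictions of $u$ to the cells.

If $E\ne B$, we use the fact that $E$ is closed and closed downwards. There are a positive rational distribution $p$ on the cells and $a>0$ such that the vector $b_y=p_{J(y)}u_y$ satisfies $e^{-\eta a}b\notin E$. The increments of $\mathcal{KP}$ form a superprediction, so every $S$ has an extension with

$$\mathcal{KP}(Sy)-\mathcal{KP}(S)>a-\eta^{-1}\ln b_y.$$

Build a sequence from such extensions and apply (10) to $M(R)=\prod_{t\le|R|}p_{J(y_t)}$. We get $\mathcal{KP}(S_T)-\mathrm{CAP}_\eta(S_T)\ge aT-O(\ln T)$. □

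### 5.3 Comparison with known results

The positive half of Theorem 4 is essentially the on-line coding theorem of [CSVV08]; the converse is the new part. Even for the logarithmic loss, descriptions and semimeasures do not agree up to a constant [Gác83], but there the gap is at most logarithmic. A different property that distinguishes the logarithmic loss is given in [Vov15].

The closest work on general losses is by V'yugin. Paper [Vyu02] studies how the least loss on a sequence depends on the permitted complexity of the strategy. Paper [Vyu01] shows that sequences on which no simple strategy comes close to predictive complexity have small a priori probability. That result concerns data generated by a computable mechanism, whereas Theorem 3 is uniform over all exchangeable sources. Our lower bounds rely on non-computable choices. Our upper bounds rely on partial strategies, and we make no such claim for total or oblivious ones.

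Inequalities between Kolmogorov and predictive complexity of the kind behind the upper bound in Theorem 2 appear in [VV02]. Waiting until an opponent has spent its weight is a standard device in algorithmic information theory [Gác83]. Paper [Bau14] uses it to obtain a linear gap between on-line and ordinary Kolmogorov complexities. The rank argument in Theorem 3 is the one used in conformal prediction [VGS05].

# References

[Bau14] B. Bauwens. Asymmetry of the Kolmogorov complexity of online predicting odd and even bits. In *Proceedings of STACS*, 2014. arXiv:1307.4007.

[CSVV08] A. Chernov, A. Shen, N. Vereshchagin, and V. Vovk. On-line probability, complexity and randomness. In *Algorithmic Learning Theory*, pages 138–153, 2008.

[Gác83] P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoretical Computer Science*, 22:71–93, 1983.

[GKV04] A. Gammerman, Y. Kalnishkan, and V. Vovk. On-line prediction with kernels and the Complexity Approximation Principle. In *Proceedings of UAI*, 2004. arXiv:1207.4113.

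[LV97] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications.* Springer, 1997.

[Sha79] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

[VG99] V. Vovk and A. Gammerman. Complexity approximation principle. *The Computer Journal*, 42(4):318–322, 1999.

[VGS05] V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.

[Vov01a] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69(2):213–248, 2001.

[Vov01b] V. Vovk. Probability theory for the Brier game. *Theoretical Computer Science*, 261:57–79, 2001.

[Vov15] V. Vovk. The fundamental nature of the log loss function. In *Fields of Logic and Computation II*, pages 307–318. Springer, 2015.

[VV02] M. V. Vyugin and V. V. V'yugin. On complexity of easy predictable sequences. *Information and Computation*, 178:241–252, 2002.

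[VW98] V. Vovk and C. Watkins. Universal portfolio selection. In *Proceedings of COLT*, pages 12–23, 1998.

[Vyu01] V. V. V'yugin. Most sequences are stochastic. *Information and Computation*, 169:252–263, 2001.

[Vyu02] V. V. V'yugin. Does snooping help? *Theoretical Computer Science*, 276:407–415, 2002.

## Appendix A: Proof of Lemma 2

For a sequence $R$ and a signal $x$, enumerate without repetitions the pairs $(J,i)$ such that $i$ is a positive integer and $i<2^kM(R(x,y))$ for some $y\in J$. If this list is nonempty, its length is less than $2^kM(R)$.

The program keeps a counter with initial value $i_0$. On trial $t$ it waits for pair number $i_{t-1}$ in the list for $(S_{t-1},x_t)$. If this pair is $(J,i)$, it outputs $J$ and sets $i_t=i$. The counter can be recomputed from the history.

We choose $i_0$ by going backwards. Let $T=|S|$ and $i_T=1<2^kM(S)$. If $i_t<2^kM(S_t)$, then the pair consisting of the cell of $y_t$ and $i_t$ occurs in the list for $(S_{t-1},x_t)$. Let $i_{t-1}$ be its position, so that $i_{t-1}<2^kM(S_{t-1})$. In the end $i_0<2^k$, and the program is specified by $\pi$, $k$, and the $k$ bits of $i_0$. □

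## Appendix B: The Lower Bound in Theorem 3

We use secret sharing to make an i.i.d. sample reveal information in a prescribed order, and we set about $\sqrt T$ traps.

**The distribution.** Let $n=\lfloor\sqrt T\rfloor$ and $N=T^3$. For $j\le n$, *window* $j$ consists of the trials $(j-1)n<t\le jn$. Any remaining trials form window $n+1$. The construction depends on pairs $d_j=(f_j,b_j)\in\{\pm1\}^N\times\{0,1\}$, $j=1,\ldots,n$, to be chosen below.

Draw independent uniform *masks* $g_1,\ldots,g_n\in\{\pm1\}^N$. For $j=1,\ldots,n+1$, the $j$th *secret* is $(g_j,d_{j-1})$, with undefined components omitted. Share it among the indices $(i,u)\in\{1,\ldots,n\}\times\{1,\ldots,N\}$ by Shamir's scheme [Sha79], using fresh randomness and a large finite field determined by $T$. The threshold is chosen so that any $(j-1)n+1$ shares determine the secret, while any fewer shares are uniform and independent of it.

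The example with index $(i,u)$ has outcome $g_i(u)f_i(u)/4$. Its signal encodes $T$, $i$, $u$, and its shares of all the secrets. The distribution is uniform on these examples.

Let $(i_t,u_t)$ be the sampled indices. Below, $\mathbf E$ refers to the masks, the shares, and the sample, conditioned on the $u_t$ being distinct. The $i_t$ remain independent and uniform. In window $j$, the signals seen so far determine the first $j$ secrets, and their shares of the other secrets are uniform. In particular, the distribution of $S_{jn}$ depends only on $d_1,\ldots,d_{j-1}$ and $f_j$.

**A supermartingale.** Call a trial in window $j$ *open* if $i_t<j$, *active* if $i_t=j$, and *hidden* if $i_t>j$. Let $H_t$ be the number of hidden trials up to $t$, and let $V_t=e^{H_t/32}W(S_t)$. On a hidden trial the outcome is uniform on $\pm1/4$ given $(S_{t-1},x_t)$, and

$$\tfrac12\sum_{y=\pm1/4}e^{-(y-\gamma)^2/2}=e^{-1/32}e^{-\gamma^2/2}\cosh(\gamma/4)\le e^{-1/32}.$$

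On the other trials $V_t\le V_{t-1}$. Hence

$$\mathbf E(V_t\mid S_{t-1},x_t)\le V_{t-1}.\tag{11}$$

**Choosing $d_j$.** Let $h_0=0$. Let $h_j=h_{j-1}+1/240$ if $b_j=1$, and $h_j=h_{j-1}+1$ if $b_j=0$. We choose the $d_j$ successively so that $\mathbf EV_{jn}\le e^{-h_j/2}$. Suppose that this holds for $j-1$, and put $\theta=e^{-h_{j-1}/2}$.

Let $\tau$ be the first active trial of window $j$, or $\infty$ if there is none. Let $m_t$ be $e^{H_{t-1}/32}$ times the total weight, after $S_{t-1}$, of the strategies defined on $(S_{t-1},x_t)$. Then $V_\tau\le m_\tau\le V_{\tau-1}$. For a candidate $f_j=f$, put

$$m(f)=\mathbf E(m_\tau;\ \tau<\infty),\qquad D(f)=\mathbf E(m_\tau-V_\tau;\ \tau<\infty).$$

The expectations are over a finite space with rational probabilities. As in Lemma 4, $D(f)$ is semicomputable from below given $T$, $d_1,\ldots,d_{j-1}$, and $f$.

The event $\tau=t$ is determined by $(S_{t-1},x_t)$. Summing the expected decrements of $V$ and using (11), we get

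$$\mathbf EV_{jn}\le\theta-D(f).\tag{12}$$

Each trial of the window is active with probability $1/n$ independently of the past. So (11) also gives $\mathbf E(V_{jn};\tau=\infty)\le(1-1/n)^n\theta$ and $\mathbf E(V_{jn};\tau<\infty)\le m(f)$. Thus

$$\mathbf EV_{jn}\le m(f)+\theta/e.\tag{13}$$

Search for $f$ with $D(f)>\theta/480$. If the search returns $f$, set $d_j=(f,1)$. The required bound follows from (12).

Suppose that there is no such $f$. If $f$ is drawn uniformly, then $y_\tau$ is uniform on $\pm1/4$ given $(S_{\tau-1},x_\tau)$, because $u_\tau$ is new and the secret containing $f$ is still hidden. So the average of $D(f)$ is at least $\frac12(1-e^{-1/32})\ge1/96$ times the average of $m(f)$. Some $f$ therefore has $m(f)\le\theta/5$. Set $d_j=(f,0)$. The required bound follows from (13), since $1/5+1/e<e^{-1/2}$.

By (11), $\mathbf EV_T\le e^{-h_n/2}$. Proposition 2 and Jensen's inequality give

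$$\mathbf E\,\mathrm{CAP}(S)\ge\mathbf EH_T/16+h_n.\tag{14}$$

**The complexity.** Consider the following rule, which reads $T$ from the signals and decodes the available secrets. If the signals are malformed, it predicts 0. On an open trial it computes the outcome and predicts it. On a hidden trial it predicts 0.

On an active trial in window $j$, the rule sets $s(\pm1/4)=1/4$ and $s=\infty$ elsewhere. It knows $d_1,\ldots,d_{j-1}$, so it can run the search above. If the search returns $f$, it lowers $s$ to 0 at $g_j(u_t)f(u_t)/4$. In either case $s$ is a superprediction.

On our sample, an active trial costs nothing if $b_j=1$ and costs $1/4$ if $b_j=0$. The expected number of active trials in window $j\le n$ is 1. By Lemma 1,

$$\mathbf E\,\mathcal{KP}(S)\le\mathbf EH_T/16+\tfrac14\,\#\{j:b_j=0\}+O(1).$$

Together with (14), this gives $\mathbf E(\mathrm{CAP}(S)-\mathcal{KP}(S))\ge n/240-O(1)$.

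Fix masks and shares for which this inequality holds. This fixes a distribution on examples. In an i.i.d. sample from it, the $u_t$ are distinct with probability at least $1/2$, and $\mathrm{CAP}-\mathcal{KP}\ge-O(1)$ always. The unconditional expectation is therefore at least $n/480-O(1)$. □
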